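\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.3in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ccA}{\mathscr{A}}
\newcommand{\ccE}{\mathscr{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Best Subset Selection: One Elementary Bound for Two Complexities}
\author{Claude}
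\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact support recovery by best subset selection (BSS) in sparse
linear regression with a fixed design. \citet{roy} proved that BSS succeeds
once the identifiability margin dominates the complexities of the
\emph{residualized signals} and the \emph{spurious projections}. Their proof
calls on Dudley's tail bound, the Hanson--Wright inequality and a deviation
bound for suprema of chaos processes. We give a short proof that quotes no
concentration theorem. A single estimate for families of low-rank matrices,
derived from Markov's inequality, handles both complexities. The proof also
removes the design assumption of the theorem, allows dependent noise, and
gives a smaller remainder term with explicit constants. A separate short
argument proves the companion necessary condition without its regularity
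assumptions.
\end{abstract}

\section{Introduction}

A basic task in high-dimensional regression is to decide which features enter
the model. Suppose that we observe
\begin{equation}\label{eq:model}
y=X\beta+\eps ,
\end{equation}
where $X\in\R^{n\times p}$ is deterministic, $\eps\in\R^n$ is sub-Gaussian
noise of level $\sigma>0$, and the support $\cS=\{j:\beta_j\neq0\}$ has known
size $s$, with $1\le s<p$. Best subset selection (BSS) estimates $\cS$ by the
$s$ columns of $X$ that fit $y$ best in least squares.

\citet{guo} showed that BSS recovers $\cS$ when an identifiability margin
$\tau_*(s)$ exceeds a constant multiple of $\sigma^2(\log p)/n$. In their main
theorem, \citet[Theorem~1]{roy} showed that the factor $\log p$ can be
discounted, up to a remainder, by the larger of two squared entropy
complexities. Both can be small when the spurious features are correlated. For
later work on subset selection under dependence, see \citet{gao} and
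\citet{zhang}.

The proof of \citet{roy}, which is the only one we know, treats three random
terms with three tools. A linear process is bounded by the tail form of
Dudley's inequality \citep[Theorem~5.36]{wainwright}. A centered quadratic
form attached to the true model is bounded by the Hanson--Wright inequality
\citep{rv}. A supremum of centered quadratic forms is bounded by the chaos
inequality of \citet{kmr}, in the version of \citet{banerjee}. The last tool is
the deep one: even its simplified proof by \citet{dirksen15} needs decoupling
and generic chaining.

In this paper we prove the theorem from first principles.
Sections~\ref{sec:bss} and~\ref{sec:complexities} set up the estimator, the
margin and the complexities. Section~\ref{sec:main} states the sufficient and
the necessary condition. The proofs are in the supplementary
Section~\ref{sec:proofs}.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the operator
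norm of a matrix. The two agree when a vector is viewed as a matrix with one
row. An $r$-net of a finite set $\cF$ is a subset of $\cF$ that comes within
distance $r$ of every element of $\cF$. The least size of an $r$-net is
$\cN(\cF,r)$, and $\cM(\cF,r)$ is the largest size of a subset with pairwise
distances greater than $r$. We put $a\vee b=\max\{a,b\}$.

\paragraph{Brief summary of main contributions.}
The simplification comes from two observations.
\begin{enumerate}
\item \emph{Nothing needs to be centered.} The quadratic form of the true model
has a favorable sign and can be dropped. What remains of the quadratic term is
$\norm{Q\eps}^2$ for a spurious projection $Q$. The vector $Q\eps$ is linear in
$Q$, so we can use the triangle inequality and no chaos process arises.
\item \emph{Increments have low rank.} Two projections of rank $k$ differ by a
matrix of rank at most $2k$. Hence working with vectors instead of scalars
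costs only $O(2^{-j}\sqrt k)$ at scale $2^{-j}$, and these costs are summable.
\end{enumerate}
The linear and the quadratic term are then two instances of one estimate,
Lemma~\ref{lem:max}. It yields Theorem~\ref{thm:suff}, which contains the main
theorem of \citet{roy} (Corollary~\ref{cor:roy}). Theorem~\ref{thm:nec}, which
is independent of these results, recovers their necessary condition.

The ingredients have a history. We expand the residual sum of squares and group
the models as \citet{guo} and \citet{roy} do. The proof of Lemma~\ref{lem:max}
combines the Gaussian linearization used by \citet{hkz} with the dyadic
chaining of \citet{dudley}, and we write out both steps. For chaining in normed
spaces, see \citet[Theorem~3.2]{dirksen15}. Bounds of the same shape as
Lemma~\ref{lem:max} appear in \citet[Theorem~3.5(a)]{kmr}, for independent
coordinates and arbitrary rank, and in \citet[Section~6]{dirksen16}, for the
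complexity of a union of subspaces. Our point is that BSS needs only the
uncentered low-rank case, and that this case is elementary.

\section{Best subset selection}\label{sec:bss}

For $\cD\subseteq\{1,\dots,p\}$, let $P_\cD$ be the orthogonal projection onto
the span of the columns of $X$ indexed by $\cD$. The residual sum of squares
and the BSS estimator are
\[
R_\cD=\norm{(\Id_n-P_\cD)y}^2,\qquad
\widehat\cS_{\rm best}(s)=\operatorname*{arg\,min}_{|\cD|\le s}R_\cD .
\]
We group the competitors of $\cS$ by their overlap with it:
\[
\ccA_s=\{\cD:|\cD|=s,\ \cD\ne\cS\},\qquad
\ccA_\cI=\{\cD\in\ccA_s:\cD\cap\cS=\cI\}.
\]
Throughout, $\cI$ ranges over the subsets of $\cS$ for which $\ccA_\cI$ is
nonempty. For each $k\ge1$, at most $s^k$ of these sets have size $s-k$, and
each of those satisfies $|\ccA_\cI|=\binom{p-s}{k}\le p^k$.

\section{Identifiability margin and two complexities}\label{sec:complexities}

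\subsection{Identifiability margin}

The residualized signal of a model $\cD$ and the identifiability margin are
\[
\gamma_\cD=n^{-1/2}(\Id_n-P_\cD)X\beta,\qquad
\tau_*(s)=\min_{\cD\in\ccA_s}\frac{\norm{\gamma_\cD}^2}{|\cS\setminus\cD|}.
\]
In the notation of \citet{roy}, $\norm{\gamma_\cD}^2$ is
$\beta_{\cS\setminus\cD}^\top\Gamma(\cD)\beta_{\cS\setminus\cD}$. As they do, we
assume $\tau_*(s)>0$ and put
$\widehat\gamma_\cD=\gamma_\cD/\norm{\gamma_\cD}$.

\subsection{Complexities of residualized signals and spurious projections}

Each overlap $\cI$ gives two finite sets,
\[
\cT_\cI=\{\widehat\gamma_\cD^\top:\cD\in\ccA_\cI\},\qquad
\cG_\cI=\{P_\cD-P_\cI:\cD\in\ccA_\cI\}.
\]
We have written the signals as rows. Thus \emph{both sets consist of matrices
of norm at most $1$ and rank at most $s-|\cI|$}, which is the only structure
that the sufficiency proof uses. The entropy integral and the complexity of a
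finite set $\cF$ are
\[
J(\cF)=\int_0^\infty\sqrt{\log\cN(\cF,r)}\,dr,\qquad
\ccE_\cF=\frac{J(\cF)}{\sqrt{\log|\cF|}},
\]
with $\ccE_\cF=0$ for a singleton. The dominating complexity is
\[
\ccE=\max_{\cI}\,\bigl(\ccE_{\cT_\cI}\vee\ccE_{\cG_\cI}\bigr).
\]
Allowing nets with points outside $\cF$ lowers $J(\cF)$ by a factor of at most
$2$. Under that convention, multiply the constants $900$ and $3600$ below
by $4$.

\section{Theoretical properties of BSS}\label{sec:main}

\subsection{Model selection consistency under known sparsity}

We need one assumption, and it concerns only the noise.

\begin{assumption}\label{as:noise}
$\E\exp(v^\top\eps)\le\exp(\sigma^2\norm{v}^2/2)$ for every $v\in\R^n$.
\end{assumption}

The i.i.d.\ mean-zero $\sigma$-sub-Gaussian noise of \citet{roy} satisfies it,
because the expectation factorizes over the coordinates. The assumption enters
through the following bound.

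\begin{lemma}\label{lem:max}
Let $\cF\subset\R^{m\times n}$ be a nonempty finite set of matrices of norm at
most $1$ and rank at most $k$. Under Assumption~\ref{as:noise}, for every
$t\ge0$, with probability at least $1-2^ke^{-t}$,
\[
\max_{A\in\cF}\norm{A\eps}\le\sigma\bigl\{8J(\cF)+4\sqrt{t+2}\bigr\}.
\]
\end{lemma}

Applying the lemma to $\cT_\cI$ and to $\cG_\cI$ gives the main result.

\begin{theorem}[Sufficiency]\label{thm:suff}
Let Assumption~\ref{as:noise} hold, and let $0\le\eta<1$ and $0<\delta\le1$. If
\begin{equation}\label{eq:margin}
\frac{\tau_*(s)}{\sigma^2}\ge\frac{900}{(1-\eta)^2}\cdot
\frac{\ccE^2\log p+\log(8s/\delta)}{n},
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:gap}
R_\cD-R_\cS>n\eta\,\tau_*(s)\qquad\text{for all }\cD\in\ccA_s .
\end{equation}
On this event the BSS solution is unique, and
\begin{equation}\label{eq:nearbest}
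\{\widehat\cS_{\rm best}(s)\}
=\Bigl\{\widehat\cS:|\widehat\cS|=s,\
R_{\widehat\cS}\le\min_{|\cD|=s}R_\cD+n\eta\,\tau_*(s)\Bigr\}=\{\cS\}.
\end{equation}
\end{theorem}

\begin{corollary}[Theorem~1 of \citealp{roy}]\label{cor:roy}
Let Assumption~\ref{as:noise} hold, let $0\le\eta<1$, and put $C_0=3600$. If
\begin{equation}\label{eq:roy}
\frac{\tau_*(s)}{\sigma^2}\ge\frac{C_0}{(1-\eta)^2}
\left[\ccE^2+\sqrt{\frac{\log(es)\vee\log\log(ep)}{\log(ep)}}\,\right]
\frac{\log(ep)}{n},
\end{equation}
then \eqref{eq:gap} and \eqref{eq:nearbest} hold with probability at least
$1-(s\vee\log p)^{-1}$.
\end{corollary}

The original theorem also assumes
$\min_\cI\ccE_{\cG_\cI}>\{\log(ep)\}^{-1/2}$, which we do not need. The proof of
the corollary shows in addition that the square root in \eqref{eq:roy} can be
replaced by the smaller ratio under it.

\begin{remark}
In the statement printed by \citet{roy}, the minimum in \eqref{eq:nearbest} runs
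over $\ccA_s$. This is a misprint: $\ccA_s$ excludes $\cS$, so the best false
model would always lie in the displayed set. Their proof and their discussion
of the theorem concern \eqref{eq:gap}, and \eqref{eq:nearbest} is the form used
by \citet[Theorem~2.1]{guo}.
\end{remark}

\subsection{Necessary condition}

The converse involves only the models that differ from $\cS$ by one swap.
Define
\[
\widehat\tau(s)=\max_{|\cI|=s-1}\ \max_{\cD\in\ccA_\cI}\norm{\gamma_\cD}^2,
\qquad
\ccE^*=\max_{|\cI|=s-1}\ \max_{\cF\in\{\cT_\cI,\cG_\cI\}}\ \sup_{r>0}\
\frac r2\sqrt{\frac{\log\cM(\cF,r)}{\log(p-s)}} .
\]
We follow two conventions of \citet{roy} here. The size of $\cF$ in the
denominator is counted as $p-s$, one element per model. Also, any $s$ columns
of $X$ are taken to be linearly independent, as their formula for $P_\cD$
requires.

\begin{theorem}[Necessity]\label{thm:nec}
Let $\eps\sim{\sf N}(0,\sigma^2\Id_n)$, $p\ge11$ and $s<p/2$. There is a
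universal constant $C_1>0$ such that
\[
\widehat\tau(s)\le C_1(\ccE^*)^2\,\frac{\sigma^2\log(ep)}{n}
\qquad\text{implies}\qquad
\pr\bigl(\widehat\cS_{\rm best}(s)\ne\cS\bigr)\ge\frac1{10}.
\]
\end{theorem}

This contains both parts of Theorem~2 of \citet{roy}. It needs neither their
lower bounds on the complexities (their Assumption~3) nor their regularity
Condition~1. We keep their strategy of applying Sudakov's inequality to the
one-swap models, which were also used by \citet{guo}. The new step is to
project the signal and the spurious feature of each model away from the true
features. The two projections lie on a common line, so one Gaussian maximum
accounts for both complexities.

\section{Conclusion}

The two complexities that govern BSS measure the same thing for two families of
low-rank matrices, namely how large the image of the noise can be. One
elementary bound therefore proves the sufficient margin condition, with no
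further assumption on the design. We have not treated the partial extension to
generalized linear models in the supplement of \citet{roy}, and we have not
tried to optimize the constants.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{section}.\arabic{equation}}

\section*{Supplementary sections}

\section{Proof of main results}\label{sec:proofs}

After dividing \eqref{eq:model} by $\sigma$, we may assume that $\sigma=1$.

\subsection{Proof of Lemma~\ref{lem:max}}

\paragraph{One matrix.}
Let $B\in\R^{m\times n}$ have norm at most $1$ and rank at most $2k$, and let
$g\sim{\sf N}(0,\Id_m)$ be independent of $\eps$. Integrating the second
expression below first in $g$, and alternatively first in $\eps$ using
Assumption~\ref{as:noise}, gives
\[
\E\,e^{\norm{B\eps}^2/4}=\E\,e^{g^\top B\eps/\sqrt2}
\le\E\,e^{\norm{B^\top g}^2/4}
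=\prod_i(1-\lambda_i^2/2)^{-1/2}\le2^k .
\]
Here the $\lambda_i\le1$ are the nonzero singular values of $B$, of which there
are at most $2k$. By Markov's inequality,
\begin{equation}\label{eq:one}
\pr\bigl(\norm{B\eps}>2\sqrt x\bigr)\le2^ke^{-x}\qquad(x\ge0).
\end{equation}

\paragraph{The whole family.}
Put $\cF_0=\{0\}$. For $j\ge1$, let $\cF_j$ be a $2^{-j}$-net of $\cF$ of size
$N_j=\cN(\cF,2^{-j})$. For each $A\in\cF_j$, choose a parent
$\pi_j(A)\in\cF_{j-1}$ with $\norm{A-\pi_j(A)}\le2^{1-j}$. Apply
\eqref{eq:one} with $B=2^{j-1}\{A-\pi_j(A)\}$ and $x=\log N_j+t+j$. By the union
bound,
\begin{equation}\label{eq:links}
\norm{\{A-\pi_j(A)\}\eps}\le4\cdot2^{-j}\sqrt{\log N_j+t+j}
\qquad\text{for all }j\ge1,\ A\in\cF_j,
\end{equation}
except on an event of probability at most
$\sum_{j\ge1}2^ke^{-t-j}\le2^ke^{-t}$.

Since $\cF$ is finite, $\cF_j=\cF$ for large $j$. So every $A\in\cF$ is joined
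to $0$ by a chain of parents, with one link at each level. Summing
\eqref{eq:links} along this chain gives
\[
\norm{A\eps}\le4\sum_{j\ge1}2^{-j}\sqrt{\log N_j}
+4\sum_{j\ge1}2^{-j}\sqrt{t+j}\le8J(\cF)+4\sqrt{t+2}.
\]
For the first sum we used $N_j\le\cN(\cF,r)$ on the interval
$2^{-j-1}<r\le2^{-j}$. For the second we used Jensen's inequality and
$\sum_{j\ge1}j2^{-j}=2$. \qed

\subsection{Proof of Theorem~\ref{thm:suff}}

\paragraph{Bounding the noise.}
Put $\ell=\log(8s/\delta)$, so that $\ell>2$. For each $\cI$, let $k=s-|\cI|$
and apply Lemma~\ref{lem:max} with $t=k\ell$ to $\cT_\cI$ and to $\cG_\cI$. The
probability that any of these bounds fails is at most
\[
2\sum_{k\ge1}s^k2^ke^{-k\ell}=2\sum_{k\ge1}(\delta/4)^k\le\delta .
\]
Suppose that none fails. Fix $\cD\in\ccA_\cI$ and put
$a=\sqrt n\,\norm{\gamma_\cD}$, so that $a^2\ge nk\,\tau_*(s)>0$. Both sets have
at most $p^k$ elements, so their entropy integrals are at most
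$\ccE\sqrt{k\log p}$. Using $t+2\le2k\ell$, then the Cauchy--Schwarz
inequality, and then \eqref{eq:margin}, we get
\begin{equation}\label{eq:noise}
\begin{aligned}
|\widehat\gamma_\cD^\top\eps|\vee\norm{(P_\cD-P_\cI)\eps}
&\le8\ccE\sqrt{k\log p}+4\sqrt{2k\ell}\\
&\le10\sqrt{k(\ccE^2\log p+\ell)}\le\frac{1-\eta}{3}\,a .
\end{aligned}
\end{equation}

\paragraph{Comparing the fits.}
Since $\cI$ is contained in both $\cS$ and $\cD$,
\begin{align*}
R_\cD&=a^2+2a\,\widehat\gamma_\cD^\top\eps+\norm{(\Id_n-P_\cD)\eps}^2,\\
R_\cS&=\norm{(\Id_n-P_\cS)\eps}^2\le\norm{(\Id_n-P_\cI)\eps}^2
=\norm{(\Id_n-P_\cD)\eps}^2+\norm{(P_\cD-P_\cI)\eps}^2 .
\end{align*}
Subtracting and using \eqref{eq:noise},
\[
R_\cD-R_\cS\ge a^2\Bigl\{1-\frac23(1-\eta)-\frac19(1-\eta)^2\Bigr\}
>\eta a^2\ge n\eta\,\tau_*(s).
\]
This is \eqref{eq:gap}, and it gives the second equality in
\eqref{eq:nearbest}. For the first, note that $p>s$, so a model with fewer than
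$s$ features is contained in some $\cD\in\ccA_s$. Its residual sum of squares
is then at least $R_\cD>R_\cS$. \qed

\subsection{Proof of Corollary~\ref{cor:roy}}

Take $\delta=(s\vee\log p)^{-1}$ and put $L=\log(es)\vee\log\log(ep)$. Since
$1\le L\le\log(ep)$,
\[
\log(8s/\delta)\le\log(8/e)+2L\le4L\le4\sqrt{L\log(ep)} .
\]
Hence \eqref{eq:roy} with $C_0=4\cdot900$ implies \eqref{eq:margin}. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}

This proof, unlike the preceding ones, quotes two textbook facts about
$\eps\sim{\sf N}(0,\Id_n)$.
\begin{itemize}
\item \emph{Sudakov's inequality} \citep[Theorem~5.30]{wainwright}. There is a
universal $c_0>0$ such that
$\E\max_{v\in V}v^\top\eps\ge c_0r\sqrt{\log\cM(V,r)}$ for every nonempty finite
$V\subset\R^n$ and every $r>0$.
\item \emph{The Gaussian Poincar\'e inequality} \citep[Section~3.7]{blm}. A
$1$-Lipschitz function of $\eps$ has variance at most $1$.
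\end{itemize}

\paragraph{Reduction to one maximum.}
Fix a set $\cI$ that attains the maximum in $\ccE^*$, and put
$b=\sqrt{n\widehat\tau(s)}$. Write $(\Id_n-P_\cI)X\beta=\rho u$ with $\rho>0$
and $\norm u=1$, so that $P_\cS-P_\cI=uu^\top$. For $j\notin\cS$, let
$\cD_j=\cI\cup\{j\}$ and write $P_{\cD_j}-P_\cI=u_ju_j^\top$. We may choose the
sign of $u_j$ so that
\[
u_j=u\cos\theta_j+w_j\sin\theta_j,\qquad0<\theta_j\le\pi/2,
\]
where $w_j$ is a unit vector with $P_\cS w_j=0$. The angle is nonzero because
$\tau_*(s)>0$. From $\sqrt n\,\gamma_{\cD_j}=\rho(u-u_j\cos\theta_j)$ we get
\[
\widehat\gamma_{\cD_j}=u\sin\theta_j-w_j\cos\theta_j,\qquad
\rho\sin\theta_j=\sqrt n\,\norm{\gamma_{\cD_j}}\le b .
\]

Put $g=u^\top\eps$, $Y=u^\top y=\rho+g$ and $Z=\max_jw_j^\top\eps$, and let
$\xi\in\{-1,1\}$ be the sign of $Y$. Suppose that $\xi w_j^\top\eps>b+|g|$ for
some $j$. Since $b+|g|\ge|Y|\sin\theta_j$,
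\[
\xi u_j^\top y=|Y|\cos\theta_j+\xi w_j^\top\eps\,\sin\theta_j
>|Y|(\cos\theta_j+\sin^2\theta_j)\ge|Y| .
\]
Then $R_\cS-R_{\cD_j}=(u_j^\top y)^2-Y^2>0$, and BSS fails. The vector
$(w_j^\top\eps)_j$ is symmetric and independent of $g$, and $g$ determines
$\xi$. Therefore
\begin{equation}\label{eq:fail}
\pr\bigl(\widehat\cS_{\rm best}(s)\ne\cS\bigr)\ge\pr(Z>b+|g|).
\end{equation}

\paragraph{Case 1: $b\le1/3$.}
For any single $j$, the variables $w_j^\top\eps$ and $g$ are independent and
standard normal, so $\pr(w_j^\top\eps>|g|)=1/4$. The normal density is at most
$1/\sqrt{2\pi}$. Hence the right side of \eqref{eq:fail} is at least
$1/4-b/\sqrt{2\pi}>1/10$.

\paragraph{Case 2: $b>1/3$.}
For every $j$, both $u_j^\top\eps$ and $-\widehat\gamma_{\cD_j}^\top\eps$ are at
most $|g|+(Z\vee0)$. This variable has mean at most $\E Z+2$, because
$Z\vee0\le Z+|w_j^\top\eps|$. Moreover $\norm{u_iu_i^\top-u_ju_j^\top}$ is the
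sine of the angle between $u_i$ and $u_j$, which is at most $\norm{u_i-u_j}$.
Thus $\cM(\cG_\cI,r)\le\cM(\{u_j\}_j,r)$. Sudakov's inequality for the sets
$\{u_j\}_j$ and $\{-\widehat\gamma_{\cD_j}\}_j$ now gives
\[
\E Z+2\ge2c_0\,\ccE^*\sqrt{\log(p-s)} .
\]
Since $(p-s)^2>p^2/4\ge ep$, we have $\log(ep)\le2\log(p-s)$. With
$C_1=c_0^2/200$, the hypothesis therefore makes the right side at least $20b$.
So $\E Z\ge20b-2>b+4$. As $Z$ is $1$-Lipschitz in $\eps$, Chebyshev's inequality
gives $\pr(Z\le b+2)\le1/4$, and likewise $\pr(|g|>2)\le1/4$. The right side of
\eqref{eq:fail} is thus at least $1/2$. \qed

\end{document}
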